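# Convex residual losses cannot be sub-Gaussian in heavy-tailed multitask regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one response, Huber regression has Gaussian-type deviations as soon as the noise has a bounded conditional variance. This paper asks whether any convex loss does the same with $d_2$ responses and a coefficient matrix of rank $r$. The answer is negative. At high confidence levels, every estimator that minimizes a convex function of the residual matrix plus a convex penalty loses a factor $\min(r,\sqrt{d_2})$ in squared Frobenius error, up to a logarithm. The loss need not be smooth, symmetric or additive over observations, and the design is standard Gaussian. Conversely, the nuclear norm penalized Huber estimator of Yu, Sun and Zhou loses at most $\sqrt{d_2}$ once it is retuned. It is therefore optimal in this class, up to a logarithm, when $r\ge\sqrt{d_2}$. A one-step correction that uses the covariates removes the factor entirely.

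**Keywords:** Convex M-estimation; heavy-tailed noise; Huber loss; lower bounds; reduced-rank regression

## 1. Introduction

Multitask regression predicts several responses from common covariates. One observes $n$ independent copies of $(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, where

$$y=(\Theta^*)^{\rm T}x+\epsilon,\qquad \mathbb E(\epsilon\mid x)=0,\qquad \mathbb E(\epsilon\epsilon^{\rm T}\mid x)\preceq\sigma_0^2I,\tag{1.1}$$

and $\Theta^*$ has rank at most $r$. Put $d=d_1+d_2$. Under Gaussian noise, rank-constrained least squares satisfies

$$\|\widehat\Theta-\Theta^*\|_{\rm F}^2\lesssim\sigma_0^2\,\frac{rd+z}{n}\tag{1.2}$$

with probability $1-e^{-z}$. We call an estimator *sub-Gaussian* if it achieves (1.2) with no noise assumption beyond (1.1).

For $d_2=1$, the adaptive Huber loss gives such estimators [3,14]. Yu, Sun and Zhou [18] extended the method to (1.1) by applying the Huber loss to the Euclidean norm of each residual and adding a nuclear norm penalty. Their Theorem 3.5 bounds the squared error by $\sigma_0^2rd(z+\log d)/n$. Here dimension and confidence multiply, although they add in the same paper's theorem on matrix sensing. Is this due to the proof, to the particular loss, or to the principle of minimizing a convex loss of the residuals?

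We show that part of the factor can be removed, and that for $r\ge\sqrt{d_2}$ the rest is due to the principle. At high confidence levels, the coefficient of $\sigma_0^2z/n$ in the squared error is as follows.

| Estimator | Coefficient |
|---|---|
| Huber estimator, bound in [18] | at most $rd$ |
| Huber estimator, retuned (Theorem 3.1) | at most $\sqrt{d_2}$ |
| Any convex residual loss and convex penalty (Theorem 3.2) | at least $k/\log k$, where $k=\min(r,\lfloor\sqrt{d_2}\rfloor)$ |
| One-step correction (Theorem 3.4) | constant |

The main result is the third line. It covers losses that couple the observations in arbitrary ways, such as spectral functions of the residual matrix.

The obstruction can be described informally. Suppose that the large residuals form $k$ groups, each concentrated on its own block of $k$ tasks. If one group is strongly aligned with its covariates, it is a large deviation and should be discounted. If every group is weakly aligned, the groups carry signal and should be kept. The residual matrix looks the same in both cases. The proof makes this exact by moving the covariates while leaving both the residuals and the minimizer unchanged.

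### 1.1. Related work and paper organization

Sub-Gaussian estimators of a mean vector were constructed in [10], and in polynomial time in [8]. See [5] for median-of-means programs that are convex in the parameter. Theorem 3.4 is a routine use of this theory. We include it to show that our lower bound concerns a class of methods and not the statistical problem itself.

The lower bounds for convex M-estimators that we know of assume an additive loss. Under contamination, dimension-dependent bias was shown for the geometric median in [9] and for smooth radial convex losses in [12]. A barrier for additive convex losses in planted linear regression appears in [4]. Those arguments do not apply to coupled losses, which occur in robust regression through sorted penalties [16] or penalties on a matrix of mean shifts [13]. Theorem 3.2 requires neither additivity nor contamination.

A factor $d_2^{1/4}$ in the unsquared error arises in [12] for a mean estimator that discards observations of large norm. Theorem 3.1 uses the same balance of bias and deviation, together with the truncated Frobenius norm used in [7]. One step of our lower bound uses the polynomial dependence of a Jacobian on a deformation parameter, a device familiar from [11].

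Section 2 defines the estimators and Section 3 states the results. The proofs are in the Appendix.

**Notation.** The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$, and $\|\cdot\|$ is the Euclidean norm of a vector. We write $\|G\|_{(r)}$ for the supremum of $\langle G,B\rangle$ over matrices $B$ of rank at most $r$ with $\|B\|_{\rm F}=1$. The matrices $X$ and $Y$ have rows $x_i^{\rm T}$ and $y_i^{\rm T}$.

## 2. Multitask regression via convex residual losses

### 2.1. Model and methods

Let $\mathcal L:\mathbb R^{n\times d_2}\to[0,\infty)$ be convex. Let $\mathcal P:\mathbb R^{d_1\times d_2}\to[0,\infty]$ be convex, proper and lower semicontinuous. A *convex residual estimator* is

$$\widehat\Theta\in\operatorname*{argmin}_\Theta\ \{\mathcal L(Y-X\Theta)+\mathcal P(\Theta)\}.\tag{2.1}$$

We assume that the minimum is attained, and break ties by least Frobenius norm. The functions $\mathcal L$ and $\mathcal P$ may depend on $n,d_1,d_2,r,z,\sigma_0$ and the law of $x$, but not on the sample.

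The class contains least squares, least absolute deviations, the entrywise Huber loss [15] and the nuclear norm of the residual matrix. It also contains every loss obtained by minimizing a jointly convex criterion over nuisance variables, such as mean shifts or a concomitant covariance matrix. The estimator of [18] is

$$\widehat\Theta_{\tau,\lambda}\in\operatorname*{argmin}_\Theta\{\widehat L_\tau(\Theta)+\lambda\|\Theta\|_*\},\qquad \widehat L_\tau(\Theta)=\frac1n\sum_{i=1}^n\ell_\tau(\|y_i-\Theta^{\rm T}x_i\|),\tag{2.2}$$

where $\ell_\tau(t)=t^2/2$ for $t\le\tau$ and $\ell_\tau(t)=\tau t-\tau^2/2$ for $t>\tau$.

### 2.2. A one-step correction

From the first half of the sample, compute $\widehat\Theta=\widehat\Theta_{\tau,\lambda}$ and the empirical second moment matrix $\widehat\Sigma$ of the covariates. On the second half, form

$$Z_i=\widehat\Theta+\widehat\Sigma^{-1}x_i(y_i-\widehat\Theta^{\rm T}x_i)^{\rm T}.$$

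Let $\mathcal N$ be a minimal $1/4$-net of the matrices of rank at most $2r$ and unit Frobenius norm. For $B\in\mathcal N$, let $M_B$ be the median of means of the $\langle Z_i,B\rangle$, with a number of blocks of order $rd+z$. Define $\widetilde\Theta$ as a minimizer of $\max_{B\in\mathcal N}|\langle\Theta,B\rangle-M_B|$ over matrices of rank at most $r$.

A polynomial-time alternative $\widetilde\Theta'$ is the mean estimator of [8] applied to the $Z_i$.

## 3. Theoretical guarantees

We use the conditions of [18] in the exactly low-rank case.

- **(C1)** $\operatorname{rank}(\Theta^*)\le r$, where $1\le r\le\min(d_1,d_2)$.
- **(C2)** $\mathbb Ee^{u^{\rm T}x}\le e^{\nu_0^2\|u\|^2/2}$ for all $u$, and $\Sigma=\mathbb Exx^{\rm T}\succeq c_lI$.
- **(C3)** $\mathbb E(\epsilon\mid x)=0$ and $\mathbb E(\epsilon\epsilon^{\rm T}\mid x)\preceq\sigma_0^2I$ almost surely.

Constants in upper bounds depend only on $\nu_0$ and $c_l$. Constants in lower bounds are absolute.

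### 3.1. The adaptive Huber loss

For $z\ge1$, set

$$m=z+\min(rd,\ d_1\sqrt{d_2}),\qquad \tau=\sigma_0d_2^{1/4}\sqrt{n/m},\qquad \gamma=\sigma_0d_2^{1/4}\sqrt{m/n}.$$

**Proposition 3.1.** *Under (C2) and (C3), $\|\nabla\widehat L_\tau(\Theta^*)\|_{(r)}\le C_*\gamma$ with probability at least $1-2e^{-z}$, for a constant $C_*$.*

**Theorem 3.1.** *Assume (C1)–(C3) and $n\ge C\sqrt{d_2}\,m$. With $\lambda=C_*\gamma/\sqrt r$ and probability at least $1-Ce^{-z}$,*

$$\|\widehat\Theta_{\tau,\lambda}-\Theta^*\|_{\rm F}^2\lesssim\sigma_0^2\,\frac{\min(\sqrt{d_2}\,rd,\ d_1d_2)+\sqrt{d_2}\,z}{n}.$$

**Remark 1.** This improves the bound in [18] once $z\gg\sqrt{d_2}$. For $z\ge rd$, the gain is a factor of order $rd/\sqrt{d_2}$.

### 3.2. Arbitrary convex losses

The lower bound rests on the following invariance.

**Proposition 3.2.** *Suppose that $\mathcal L$ is differentiable and $\mathcal P$ is strongly convex. Let $\widehat\Theta$ solve (2.1) for $(X,Y)$, and put $\Psi=\nabla\mathcal L(Y-X\widehat\Theta)$. If $M\in\mathbb R^{n\times d_1}$ satisfies $M^{\rm T}\Psi=0$, then the data $(X+M,\,Y+M\widehat\Theta)$ give the same estimate and the same residual matrix.*

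Indeed, the residual at $\widehat\Theta$ is unchanged, and so is the optimality condition $X^{\rm T}\Psi\in\partial\mathcal P(\widehat\Theta)$.

**Theorem 3.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $k$ be an integer with*

$$2\le k\le\min(r,\sqrt{d_2}),\qquad z\ge C_0\,d_2\,k\log k,\qquad n\ge k^4z.$$

*For every convex residual estimator $\widehat\Theta$, there is a distribution satisfying (C1)–(C3), with $x\sim N(0,I_{d_1})$, under which*

$$\mathbb P\left(\|\widehat\Theta-\Theta^*\|_{\rm F}^2\ge c_0\,\sigma_0^2\,\frac{k}{\log k}\cdot\frac zn\right)\ge e^{-z}.$$

**Remark 2.** Take $z=rd$, the level at which (1.2) still equals the usual minimax rate $\sigma_0^2rd/n$. For large $r$, one may choose $k$ of order $\min(r/\log r,\sqrt{d_2})$. Hence every convex residual estimator misses (1.2) by a power of the rank, however large $n$ is.

To compare the two theorems, let $\mathfrak R_z$ be the infimum of all $\varrho$ for which some convex residual estimator satisfies $\mathbb P(\|\widehat\Theta-\Theta^*\|_{\rm F}^2>\varrho)\le e^{-z}$ under every distribution obeying (C1) and (C3) with standard Gaussian design.

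**Corollary 3.3.** *Let $d_2\ge4$, $z\ge1$ and $n\ge Cd_2^2(d_1+z)$. Suppose that either (i) $r=d_2\le d_1$, or (ii) $r\ge\sqrt{d_2}$ and $z\ge Crd\log d_2$. Then*

$$\frac{\sigma_0^2}n\left(rd+\frac{\sqrt{d_2}\,z}{\log d_2}\right)\lesssim\mathfrak R_z\lesssim\frac{\sigma_0^2}n\left(rd+\sqrt{d_2}\,z\right),$$

*and (2.2) attains the upper bound.*

Case (i) is multivariate regression without a rank constraint, and there the result holds at every confidence level.

**Remark 3.** For $r<\sqrt{d_2}$, the bounds proved here do not match. The condition $n\ge k^4z$ has not been optimized. Theorem 3.2 does not cover nonconvex losses or data-dependent tuning. Its hard distributions use the dependence of the noise law on $x$ that (C3) allows.

### 3.3. The one-step correction

**Theorem 3.4.** *Under the assumptions of Theorem 3.1, with probability at least $1-Ce^{-z}$,*

$$\|\widetilde\Theta-\Theta^*\|_{\rm F}^2\lesssim\sigma_0^2\frac{rd+z}n,\qquad \|\widetilde\Theta'-\Theta^*\|_{\rm F}^2\lesssim\sigma_0^2\frac{d_1d_2+z}n.$$

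**Remark 4.** If $r\asymp\min(d_1,d_2)$ or $z\gtrsim d_1d_2$, then $\widetilde\Theta'$ is sub-Gaussian. In these regimes the barrier of Theorem 3.2 is neither statistical nor computational.

## Appendix A: Proof of Theorem 3.2

By rescaling $Y$, we may take $\sigma_0=4$. Put

$$s=\frac z{C_1\log k},\qquad h=\sqrt{n/s},\qquad\delta=\sqrt{ks/n},$$

where $C_1$ is a large constant fixed in Step 8, and $C_0$ is much larger than $C_1$. Thus $s/(kd_2)$ and $n/(k^4s)$ exceed any required absolute constant. In particular, $\delta\le k^{-3/2}$. No other constant below depends on $C_0$ or $C_1$.

We construct a finite family of admissible distributions that does not depend on the estimator. We then show that one of its members satisfies

$$\mathbb P(\|\widehat\Theta-\Theta^*\|_{\rm F}\ge\delta/200)\ge e^{-z}.\tag{A.1}$$

### Step 1. Reduction to regular estimators

Since the family is finite, property (A.1) passes to pointwise limits of estimators, by the reverse Fatou lemma.

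Replace $\mathcal L$ by a Moreau envelope and add a ridge term to $\mathcal P$. The envelopes increase to $\mathcal L$ locally uniformly. By strong convexity, the minimizers therefore converge to the minimizer with loss $\mathcal L$ and the ridge term. As the ridge weight tends to zero, these converge to the least-norm solution of (2.1).

We may thus assume that $\nabla\mathcal L$ is Lipschitz and $\mathcal P$ is strongly convex. Strong monotonicity of the optimality condition then shows that $\widehat\Theta$ and $\Psi$ are locally Lipschitz functions of $\omega=(X,Y)$.

### Step 2. The reference distribution

Choose $k$ disjoint blocks of $k$ response coordinates. Let the columns of $U_g\in\mathbb R^{d_2\times k}$ be the basis vectors of block $g$. Put $\Lambda_0=I$ and $\Lambda_g=I+(h-1)U_gU_g^{\rm T}$.

Under $P_0$, each observation has a latent label $g_i$. It equals each of $1,\dots,k$ with probability $s/n$, and equals $0$ otherwise. The response is $y_i=\Lambda_{g_i}\eta_i$, where $x_i$ and $\eta_i$ are standard Gaussian and $x_i,\eta_i,g_i$ are independent. Here $\Theta^*=0$ and the noise covariance is at most $2I$.

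Let $\xi_i$ consist of the first $k$ coordinates of $x_i$, and put $v_i=(\xi_i,\eta_i)$. Define $f(\xi)=\|\xi\|^2\mathbf 1\{\|\xi\|^2>13k\}$. Since $f(\xi)\le(\|\xi\|^2-k)^2/k$, we have $\mathbb Ef(\xi_i)\le2$.

By Chernoff's inequality, the standard singular value bounds for Gaussian matrices, and Markov's inequality, the following hold together with probability at least $3/4$:

$$\#\{i:g_i=g\}\le2s,\qquad\Big\|\sum_{g_i=g}v_iv_i^{\rm T}\Big\|_2\lesssim s\qquad(1\le g\le k),\tag{A.2}$$

$$\Big\|\sum_{g_i=0}(v_iv_i^{\rm T}-I)\Big\|_2\lesssim\sqrt{nd_2},\qquad\sum_if(\xi_i)\lesssim n,\qquad\sum_{g_i\ge1}f(\xi_i)\lesssim ks.\tag{A.3}$$

Let $\mathcal G$ be the event that (A.2), (A.3) and $\|\widehat\Theta\|_{\rm F}\le\delta/200$ all hold. If $P_0$ satisfies (A.1), we are done. Otherwise $P_0(\mathcal G)\ge1/2$.

### Step 3. Moves that preserve the estimate

Fix the labels. Let $A\in\mathbb R^{d_2\times k}$ be the transpose of the first $k$ rows of $\widehat\Theta$, and let $\psi_i^{\rm T}$ be the rows of $\Psi$. Put

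$$\rho_i=y_i-A\xi_i,\qquad\Gamma=\sum_{g_i=0}\rho_i\psi_i^{\rm T}.$$

A *pattern* $\zeta\in\mathbb R^k$ is zero, a signed basis vector, or an element of $\{\pm1\}^k$. Set $\chi=1$ in the last case and $\chi=0$ otherwise. Write $U_\zeta=\sum_g\zeta_gU_g$, so that $\|U_\zeta\|_{\rm F}/h=\delta\|\zeta\|$.

Nonzero patterns are used on the set where $\Gamma$ is invertible. There, define $H_g,K_g\in\mathbb R^{d_2\times k}$ by

$$H_g^{\rm T}\Gamma=\frac1h\sum_{g_i=g}U_g^{\rm T}\rho_i\psi_i^{\rm T},\qquad K_g^{\rm T}\Gamma=\sum_{g_i=g}\xi_i\psi_i^{\rm T},$$

and put $H=\sum_g\zeta_gH_g$ and $K=\sum_g|\zeta_g|K_g$.

The zero pattern is used on the set where $\Gamma$ is singular. There, put $K=0$. Take the first nonzero column of the orthogonal projector onto $\ker\Gamma^{\rm T}$, and rescale it to norm $\delta$. Let this be the first column of $H$, and let the other columns be zero. Then $H^{\rm T}\Gamma=0$.

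For $0\le u\le1/4$, put

$$\alpha=\frac{1-u^2}{1+u^2},\qquad\beta=\frac{2u}{1+u^2},\qquad B=(1-\alpha)K-\beta H,$$

and note that $\alpha^2+\beta^2=1$. Let $\mathcal I=\{i:g_i\ge1,\ \zeta_{g_i}\ne0\}$. Define $\omega'=T_{\zeta,u}(\omega)$ by

$$\xi_i'=\begin{cases}\xi_i+B^{\rm T}\rho_i,&g_i=0,\\ \alpha\xi_i+\beta\zeta_{g_i}U_{g_i}^{\rm T}\rho_i/h,&i\in\mathcal I,\\ \xi_i,&\text{otherwise},\end{cases}\qquad y_i'=\rho_i+A\xi_i'.\tag{A.4}$$

The other coordinates of $x_i$ are unchanged.

The definition of $B$ gives $\sum_i(\xi_i'-\xi_i)\psi_i^{\rm T}=0$. By Proposition 3.2, the quantities $\widehat\Theta,\Psi,\rho_i,\Gamma$ and $H$ are the same at $\omega'$ as at $\omega$.

For fixed $(\zeta,u)$, the map $T_{\zeta,u}$ is injective. Indeed, $\omega'$ determines these invariants, and then the $\xi_i$ with $g_i\ge1$. These determine $K$ and $B$, and hence the remaining $\xi_i$ and all the $y_i$.

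### Step 4. Choice of a move

Put $G=\chi U_\zeta/h-H$ and $|\zeta|_+=\max(1,\|\zeta\|)$. For each $\omega$, we choose a pattern as follows.

- If $\Gamma$ is singular, take $\zeta=0$.
- Otherwise, if $\|H_g\|_{\rm F}\ge\delta/2$ for some $g$, take the corresponding basis vector.
- Otherwise, $\|U_g/h-H_g\|_{\rm F}\ge\delta/2$ for every $g$. Averaging over signs gives $\zeta\in\{\pm1\}^k$ with $\|G\|_{\rm F}\ge\sqrt k\,\delta/2$.

In every case, $\|G\|_{\rm F}\ge\delta|\zeta|_+/2$ and $\|H\|_{\rm F}\le3\|G\|_{\rm F}$. Replacing a nonzero $\zeta$ by $-\zeta$ negates $G$ and preserves $K$. We may therefore also assume $\langle K,G\rangle\ge0$.

Define

$$\kappa_\zeta(\omega,u)=4|\zeta|_+u+\frac{u\|H\|_{\rm F}+u^2\|K\|_{\rm F}}\delta,$$

and let $u_*=u_*(\omega)$ solve $\kappa_\zeta(\omega,u_*)=1$. Then $u_*\le1/(4|\zeta|_+)$.

Let $u\in[u_*/2,u_*]$, so that $1/4\le\kappa_\zeta(\omega,u)\le1$. Using $u^2\le1-\alpha\le2u^2$ and $u\le\beta\le2u$, we obtain

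$$\|B\|_{\rm F}\le2\delta,\qquad\Big\|B+\frac{\chi\beta}hU_\zeta\Big\|_{\rm F}=\|(1-\alpha)K+\beta G\|_{\rm F}\ge\frac{\delta\,\kappa_\zeta(\omega,u)}{11\sqrt2}\ge\frac\delta{63}.\tag{A.5}$$

For $\zeta\ne0$, the value of $K$ at $\omega'$ is $\alpha K+\beta H$. For $\zeta=0$, it remains zero. Since $\alpha\ge7/8$ and $\beta u\le1/8$, it follows that

$$1/5\le\kappa_\zeta(\omega',u)\le2.\tag{A.6}$$

The ratio $\kappa_\zeta(\omega',u)/u$ is nondecreasing in $u$. Hence, for fixed $\omega'$ and $\zeta$, the set of $u$ satisfying (A.6) has $du/u$-measure at most $\log10$.

### Step 5. The alternative distributions

Let $D$ range over a minimal $\delta/(400\sqrt k)$-net of the Frobenius ball of radius $2\delta$ in $\mathbb R^{d_2\times k}$. Let $\bar u$ range over the multiples of $1/(800k^2)$ in $[0,1/(4|\zeta|_+)]$, with corresponding values $\bar\alpha,\bar\beta$. As $s\ge kd_2$, there are at most $e^{Cs\log k}$ triples $j=(\zeta,D,\bar u)$.

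For each triple, define $\Theta_j$, of rank at most $k$, by

$$\Theta_j^{\rm T}x=(D+\chi\bar\beta U_\zeta/h)\,\xi.$$

Put $\bar\Lambda_g=I+(h\bar\alpha-1)U_gU_g^{\rm T}$ and $w(\xi)=\min\{1,13/(\bar\beta^2\|\xi\|^2)\}$. Draw $x$ and a label $g$ as under $P_0$, and then draw a provisional response as follows.

- If $g=0$ or $\zeta_g=0$, use $N(D\xi,\Lambda_g^2)$.
- Otherwise, use $N(D\xi+h\bar\beta\zeta_gU_g\xi,\ \bar\Lambda_g^2)$ with probability $w(\xi)$, and the point $D\xi$ with the remaining probability.

The blocks are disjoint, $h^2s/n=1$, and $w(\xi)\bar\beta^2\|\xi\|^2\le13$. So the conditional second moment about $D\xi$, and hence the conditional covariance, is at most $15I$. The conditional mean is $\Theta_j^{\rm T}x+b(\xi)$, where

$$b(\xi)=(w(\xi)-\chi)\,\bar\beta\,U_\zeta\xi/h.$$

To remove $b=b(\xi)$, keep the provisional response with probability $1/(1+\|b\|^2)$. Otherwise, set $y=\Theta_j^{\rm T}x-b/\|b\|^2$. The conditional mean is now exactly $\Theta_j^{\rm T}x$, and the conditional covariance is at most $16I$. The resulting law $P_j$ satisfies (C1)–(C3).

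To a pair $(\omega,u)$ as in Step 4 we attach a triple $j$. It consists of the chosen pattern, a net point $D$ nearest to $B$, and the value $\bar u$ obtained by rounding $u$ down. By (A.5),

$$\|\Theta_j\|_{\rm F}\ge\delta/63-\delta/400-\delta/400\ge\delta/100.\tag{A.7}$$

### Step 6. Comparison of densities

Write $T_{\zeta,u}(\omega)=S\omega$, where $S=S(u,\vartheta)$ is the linear map (A.4) with the parameters $\vartheta=(A,H,K)$ held fixed. In the coordinates $(\xi_i,\rho_i)$ this map is block triangular, so $\det S=\alpha^{k|\mathcal I|}$.

Let $p_0$ be the joint density of the labels and the data under $P_0$. Let $p_j$ be the corresponding sub-probability density under $P_j$, restricted to the event that every response is a retained Gaussian draw. We claim that, for $\omega\in\mathcal G$ and $u\in[u_*/2,u_*]$,

$$p_j(\omega')\det S\ge e^{-Cs\log k}\,p_0(\omega).\tag{A.8}$$

Let $F_g$ be the linear map that sends $v_i$ to the standardized coordinates of $(\xi_i',y_i')$ in the Gaussian branch of $P_j$ with label $g$. Then $p_j(\omega')\det S/p_0(\omega)$ equals

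$$\Big(\frac\alpha{\bar\alpha}\Big)^{k|\mathcal I|}\exp\Big\{-\frac12\sum_i\big(\|F_{g_i}v_i\|^2-\|v_i\|^2\big)\Big\}\prod_{i\in\mathcal I}w(\xi_i')\prod_{i=1}^n\frac1{1+\|b(\xi_i')\|^2}.$$

The first factor is at least $e^{-Cs}$, because $|\mathcal I|\le2ks$ and $|u-\bar u|\le k^{-2}$. We bound the others in turn.

*Labels $g\ge1$.* If $\zeta_g\ne0$, then

$$F_gv=\big(\xi',\ \bar\Lambda_g^{-1}(y'-D\xi'-h\bar\beta\zeta_gU_g\xi')\big).$$

When $A=D=0$ and $\bar u=u$, this map is orthogonal. It sends $(\xi,U_g^{\rm T}\eta)$ to

$$(\alpha\xi+\beta\zeta_gU_g^{\rm T}\eta,\ \ \alpha U_g^{\rm T}\eta-\beta\zeta_g\xi)$$

and fixes the other coordinates. In general, $F_g$ differs from that orthogonal map by a matrix of nuclear norm at most

$$C(\|A\|_*+\|D\|_*+k|u-\bar u|)\lesssim\sqrt k\,\delta+1/k\lesssim1/k.$$

If $\zeta_g=0$, the same holds with the identity as the orthogonal map. Thus $\|F_g^{\rm T}F_g-I\|_*\lesssim1/k$. By (A.2), these $k$ labels together contribute at most $Cs$ to the sum in the exponent.

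*Label $0$.* Here $F_0v=(\xi',y'-D\xi')$. This is a composition of shears, so $\det F_0=1$. Explicitly,

$$F_0v=v+(B^{\rm T}\eta,\,-B\xi)+\big(-B^{\rm T}A\xi,\ (B-D)\xi+(A-D)B^{\rm T}(\eta-A\xi)\big).$$

The middle term is a skew-symmetric map of $v$, and $F_0-I$ has rank at most $2k$. Hence $Q=F_0^{\rm T}F_0-I$ has rank at most $4k$, and

$$\|Q\|_{\rm F}\lesssim\delta^2+\|B-D\|_{\rm F}\lesssim\sqrt{s/n}.$$

Since $\|Q\|_2\le1/2$ and $\log\det(I+Q)=0$, we have $\operatorname{tr}Q\le\|Q\|_{\rm F}^2$. By (A.3),

$$\sum_{g_i=0}v_i^{\rm T}Qv_i\le n\|Q\|_{\rm F}^2+C\|Q\|_*\sqrt{nd_2}\lesssim s+\sqrt{skd_2}\lesssim s.$$

*The two products.* Let $\mu_i$ be the term of $\xi_i'$ in (A.4) that involves $\rho_i$, with $\mu_i=0$ if there is none. By (A.2), (A.3) and $\beta\|\zeta\|\le1/2$,

$$\sum_i\|\mu_i\|^2\lesssim n\delta^2+\beta^2\|\zeta\|^2ks\lesssim ks.$$

Suppose first that $\chi=0$. Then $\|b(\xi)\|^2\le13s/n$ for all $\xi$, so the second product is at least $e^{-13s}$. Also $|\mathcal I|\le2s$ and $\sum_{\mathcal I}\|\xi_i'\|^2\lesssim ks$. Concavity of the logarithm gives

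$$\sum_{i\in\mathcal I}\log\frac1{w(\xi_i')}\le\sum_{i\in\mathcal I}\log(1+\|\xi_i'\|^2)\lesssim s\log k.$$

Suppose next that $\chi=1$. Then $\bar\beta^2\le1/(4k)$, so $w(\xi)=1$ unless $\|\xi\|^2>52k$. Put $f_i=\|\xi_i'\|^2\mathbf 1\{\|\xi_i'\|^2>52k\}$. Since $\|\xi_i'\|\le\|\xi_i\|+\|\mu_i\|$, we have $f_i\le4f(\xi_i)+4\|\mu_i\|^2$. By (A.3),

$$\sum_i\|b(\xi_i')\|^2\le\frac sn\sum_if_i\lesssim s,\qquad\sum_{i\in\mathcal I}\log\frac1{w(\xi_i')}\le\frac1k\sum_{i\in\mathcal I}f_i\lesssim s.$$

This proves (A.8).

### Step 7. The Jacobian

Because $\vartheta$ depends on $\omega$, the Jacobian of $T_{\zeta,u}$ is not $\det S$. We have no bound on the derivatives of $\vartheta$. We use only that it has $p=3kd_2$ coordinates.

For each pattern, the domain of $\vartheta$ is a countable disjoint union of bounded Borel sets on which $\vartheta$ is Lipschitz. For $\zeta\ne0$, this follows from Step 1. For $\zeta=0$, partition further by the rank of $\Gamma$ and the selected column, and by lower bounds on the norm of that column and on the nonzero singular values of $\Gamma$.

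Extend $\vartheta$ from each piece to a Lipschitz map. By Rademacher's theorem, it has a derivative $\dot\vartheta$ almost everywhere, and the area formula applies to $T_{\zeta,u}$ on each piece [6, Chapter 3]. With $W=\partial_\vartheta[S(u,\vartheta)\omega]$, Sylvester's determinant identity gives

$$\det\nabla T_{\zeta,u}=\det(S+W\dot\vartheta)=\det S\cdot\det(I_p+\dot\vartheta S^{-1}W).$$

Fix $\omega$ and let $u$ vary. The matrix $\dot\vartheta$ does not depend on $u$. By (A.4), the entries of $W$ are linear combinations of $1-\alpha$ and $\beta$. The entries of $S^{-1}$ are linear combinations of $1,\alpha,\beta,1/\alpha$ and $\beta/\alpha$. Therefore

$$\det(I_p+\dot\vartheta S^{-1}W)=\frac{q(u)}{\{(1-u^4)(1+u^2)\}^p},$$

where $q$ is a polynomial of degree at most $6p$ with $q(0)=1$.

The Remez inequality [1, Section 5.1] states that $\sup_J|q|\le(4|J|/|E|)^{\deg q}\sup_E|q|$ for a measurable subset $E$ of an interval $J$. Apply it with $J=[0,u_*]$. The set on which $|q|\le17^{-6p}$ then has length less than $u_*/4$. Since $p\le3s$, we obtain

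$$\int_{u_*/2}^{u_*}\frac{|\det\nabla T_{\zeta,u}(\omega)|}{\det S}\,\frac{du}u\ge\frac14\,2^{-p}17^{-6p}\ge e^{-Cs}.\tag{A.9}$$

### Step 8. Conclusion

For fixed labels, $j$ and $u$, let $\mathcal G_{j,u}$ be the set of $\omega\in\mathcal G$ such that $u\in[u_*/2,u_*]$ and $j$ is attached to $(\omega,u)$. The map $T_{\zeta,u}$ is injective and preserves $\widehat\Theta$. The area formula therefore gives

$$\int_{\mathcal G_{j,u}}p_j(T_{\zeta,u}\omega)\,|\det\nabla T_{\zeta,u}|\,d\omega\le\int p_j(\omega')\,\mathbf 1\Big\{\|\widehat\Theta(\omega')\|_{\rm F}\le\frac\delta{200},\ \text{(A.6) holds}\Big\}\,d\omega'.$$

Integrate against $du/u$. Then sum over the labels and over all $j$ satisfying (A.7). Use (A.8) and (A.9) on the left, and the last sentence of Step 4 on the right. This yields

$$e^{-Cs\log k}P_0(\mathcal G)\le(\log10)\sum_jP_j\big(\|\widehat\Theta\|_{\rm F}\le\delta/200\big).$$

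The sum has at most $e^{Cs\log k}$ terms, and $P_0(\mathcal G)\ge1/2$. For a sufficiently large absolute $C_1$, some term is therefore at least $e^{-C_1s\log k}=e^{-z}$. By (A.7), that $P_j$ satisfies (A.1). Since $\delta^2=kz/(C_1n\log k)$, the theorem follows. ∎

## Appendix B: Remaining proofs

### B.1. Proof of Proposition 3.1

Put $\phi_i=\epsilon_i\min(1,\tau/\|\epsilon_i\|)$ and $V_i=x_i\phi_i^{\rm T}-\mathbb Ex_i\phi_i^{\rm T}$, and let $R_l=\sum_{i\le l}V_i$. Then $-\nabla\widehat L_\tau(\Theta^*)=R_n/n+\mathbb Ex\phi^{\rm T}$.

Let $\|B\|_{\rm F}=1$. By (C2) and Minkowski's inequality, $(\mathbb E\|B^{\rm T}x\|^l)^{1/l}\lesssim\sqrt l$ for $l\ge2$. By (C3) and the conditional Cauchy–Schwarz inequality,

$$|\mathbb E\langle\phi,B^{\rm T}x\rangle|\le\tau^{-1}\mathbb E\big(|\langle\epsilon,B^{\rm T}x\rangle|\,\|\epsilon\|\big)\lesssim\sigma_0^2\sqrt{d_2}/\tau=\gamma.$$

Moreover, for every integer $l\ge2$,

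$$\mathbb E|\langle\phi,B^{\rm T}x\rangle|^l\le\sigma_0^2\tau^{l-2}\,\mathbb E\|B^{\rm T}x\|^l\le l!\,C^l\sigma_0^2\tau^{l-2}.\tag{B.1}$$

Suppose that $m=z+rd$. The unit-norm matrices of rank at most $r$ have a $1/4$-net of size at most $36^{(d+1)r}$ [2, Lemma 3.1]. The norm $\|R_n\|_{(r)}$ is at most twice the maximum of $\langle R_n,B\rangle$ over this net. By (B.1), Bernstein's inequality and a union bound, with probability at least $1-e^{-z}$,

$$\|R_n\|_{(r)}\lesssim\sigma_0\sqrt{nm}+\tau m\lesssim n\gamma.$$

Suppose instead that $m=z+d_1\sqrt{d_2}$. For $l\ge1$,

$$\mathbb E(\|x\|^2\|\phi\|^2)^l\le l!\,(C\sigma_0^2d_1d_2)(C\tau^2d_1)^{l-1}.$$

Chernoff's method gives, with probability at least $1-e^{-z}$,

$$\sum_i\|V_i\|_{\rm F}^2\lesssim n\sigma_0^2d_1d_2+\tau^2d_1z\lesssim(n\gamma)^2.$$

Let $N$ be the first $l$ with $\|R_l\|_{\rm F}>a$, or $N=n$ if there is none. By (B.1) and the martingale Bernstein inequality, with probability at least $1-e^{-z}$,

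$$\sum_{i\le N}\langle V_i,R_{i-1}\rangle\lesssim a(\sigma_0\sqrt{nz}+\tau z)\lesssim an\gamma.$$

Expanding the square gives $\|R_N\|_{\rm F}^2\lesssim(n\gamma)^2+an\gamma$. If $a$ is a large multiple of $n\gamma$, this forces $\|R_N\|_{\rm F}\le a$. Hence $N=n$ and $\|R_n\|_{\rm F}\lesssim n\gamma$. ∎

### B.2. Proof of Theorem 3.1

For a fixed set of $N$ indices, (C2) implies

$$\Big\|\sum_i x_ix_i^{\rm T}-N\Sigma\Big\|_2\lesssim\sqrt{N(d_1+t)}+d_1+t\tag{B.2}$$

with probability at least $1-2e^{-t}$ [17, Section 4.7]. Apply this to the full sample and to all sets of size $\lceil cn\rceil$, for a small constant $c$. With probability at least $1-Ce^{-z}$, we obtain $\|X\|_2^2\lesssim n$, and $\sum_{i\notin J}x_ix_i^{\rm T}\succeq(c_ln/2)I$ whenever $|J|\le cn$.

The number of $i$ with $\|\epsilon_i\|>\tau/2$ has mean at most $4\sqrt{d_2}\,m$. It is thus $O(\sqrt{d_2}\,m)$ with probability at least $1-e^{-z}$. If $\|\Delta\|_{\rm F}\le\sigma_0$, the number of $i$ with $\|\Delta^{\rm T}x_i\|>\tau/2$ is $O(n\sigma_0^2/\tau^2)=O(m)$. Together these are at most $cn$ indices.

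For all other indices, the loss is quadratic between $\Theta^*$ and $\Theta^*+\Delta$. Writing $G=\nabla\widehat L_\tau(\Theta^*)$, we conclude that

$$\widehat L_\tau(\Theta^*+\Delta)-\widehat L_\tau(\Theta^*)\ge\langle G,\Delta\rangle+\frac{c_l}4\|\Delta\|_{\rm F}^2\qquad(\|\Delta\|_{\rm F}\le\sigma_0).$$

By Proposition 3.1, the best rank-$r$ approximation of $G$ has Frobenius norm at most $C_*\gamma$. The remainder has operator norm at most $\lambda$.

Split $\Delta=\Delta'+\Delta''$, where $\Delta''$ is the projection of $\Delta$ off both the row and column spaces of $\Theta^*$. Then $\Delta'$ has rank at most $2r$, and $\|\Theta^*+\Delta\|_*-\|\Theta^*\|_*\ge\|\Delta''\|_*-\|\Delta'\|_*$. Consequently,

$$\langle G,\Delta\rangle+\lambda(\|\Theta^*+\Delta\|_*-\|\Theta^*\|_*)\ge-C_*\gamma\|\Delta\|_{\rm F}-2\lambda\|\Delta'\|_*\ge-4C_*\gamma\|\Delta\|_{\rm F}.$$

The objective therefore exceeds its value at $\Theta^*$ on the sphere of radius $17C_*\gamma/c_l$. This radius is at most $\sigma_0$ by the condition on $n$. By convexity, every minimizer lies inside the sphere. ∎

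### B.3. Proof of Corollary 3.3

The upper bound is Theorem 3.1 with $z$ increased by a constant.

If $z\ge Cd_2^{3/2}\log d_2$, apply Theorem 3.2 with $k=\lfloor\sqrt{d_2}\rfloor$ and with $z/2$ in place of $z$. This gives $\mathfrak R_z\gtrsim\sigma_0^2\sqrt{d_2}\,z/(n\log d_2)$, which settles case (ii).

In case (i), the classical lower bound under Gaussian noise also gives $\mathfrak R_z\gtrsim\sigma_0^2d_1d_2/n\asymp\sigma_0^2rd/n$. This term dominates when $z<Cd_2^{3/2}\log d_2$. ∎

### B.4. Proof of Theorem 3.4

Condition on the first half of the sample, and put $\Delta=\widehat\Theta-\Theta^*$. By Theorem 3.1 and (B.2), we may assume

$$\|\Delta\|_{\rm F}\le\sigma_0,\qquad\|\widehat\Sigma^{-1}\|_2\lesssim1,\qquad\|I-\widehat\Sigma^{-1}\Sigma\|_2\lesssim\sqrt{(d_1+z)/n}.$$

Then $\mathbb EZ_i-\Theta^*=(I-\widehat\Sigma^{-1}\Sigma)\Delta$ has Frobenius norm $O(\sigma_0\sqrt{(d_1+z)/n})$. For $\|B\|_{\rm F}=1$ and $B'=\widehat\Sigma^{-1}B$,

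$$\operatorname{Var}\langle Z_i,B\rangle\le\mathbb E\big[\|B'^{\rm T}x\|^2(\sigma_0^2+\|\Delta^{\rm T}x\|^2)\big]\lesssim\sigma_0^2.$$

The scalar median-of-means bound and a union bound over $\mathcal N$ give, with probability at least $1-e^{-z}$,

$$\max_{B\in\mathcal N}|M_B-\langle\Theta^*,B\rangle|\lesssim\sigma_0\sqrt{(rd+z)/n}.$$

By its definition, $\widetilde\Theta$ satisfies the same bound. Since $\widetilde\Theta-\Theta^*$ has rank at most $2r$, some $B\in\mathcal N$ satisfies $\langle\widetilde\Theta-\Theta^*,B\rangle\ge\frac34\|\widetilde\Theta-\Theta^*\|_{\rm F}$. This proves the first claim.

Given $N\gtrsim z$ i.i.d. vectors with covariance $V$, the polynomial-time estimator of [8] has squared error $O((\operatorname{tr}V+z\|V\|_2)/N)$ with probability at least $1-e^{-z}$. Here $\|V\|_2\lesssim\sigma_0^2$ and the dimension is $d_1d_2$, which proves the second claim. ∎
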